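\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}
\newcommand{\radj}{R-Adj-SAT}
\newcommand{\bits}{\{0,1\}}

\title{On the Hardness of Robust Adjustable SAT: A Proof by Counting Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust adjustable SAT, a defender tries to satisfy a formula in two stages,
and between the stages an attacker may force up to $\Gamma$ variables of a given
set to zero. Goerigk, Lendl and Wulf proved that this problem is
$\Sigma_3^p$-complete and based their hardness results for two-stage and
recoverable robust optimization on it. Their proof needs a gadget that detects
attacks which do not encode a truth assignment.

We show that such attacks need not be detected. It suffices to allow the defender
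no more zeros on the attackable variables than the attacker may force. The theorem,
with all its restrictions, then follows from the definition of $\Sigma_3^p$ and one
application of the Cook--Levin theorem, without any case distinction. The same
argument covers any number of stages.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A two-stage robust problem asks for a first decision such that every scenario admits
a good second decision. Its natural complexity class is therefore $\Sigma_3^p$, and
hardness for this class rules out compact integer programming formulations unless the
polynomial hierarchy collapses \cite{Woe21}. Under discrete budgeted uncertainty
\cite{BS03}, however, the adversary looks weaker than a universal quantifier. It can
spoil a bounded number of options, but it cannot oblige the decision maker to use any
of the others. A hardness proof has to close this gap. In this paper we close it with
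a single inequality.

\subsection{Background}

Goerigk, Lendl and Wulf \cite{GLW22} isolated the gap in the problem \emph{robust
adjustable SAT} (\radj), for which they credit a lemma of Pfetsch and Schmitt
\cite{PS21} as inspiration. Their main theorem \cite[Theorem~1]{GLW22} states that
{\radj} is $\Sigma_3^p$-complete. Their reductions to robust independent set,
traveling salesman, vertex cover and mixed-integer programming all start from it.

The proof in \cite{GLW22} is a reduction from $\exists\forall\exists$-SAT. Each of the
$n$ universal variables is split into a pair, and the attacker, whose budget is $n$, is
meant to hit every pair exactly once. Any other attack leaves some pair untouched. A
gadget recognizes such a pair and releases an escape variable, which has been added to
every original clause. The analysis distinguishes three kinds of attacks.

The later treatments known to us also rely on gadgets that enforce the intended play.
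Jackiewicz, Kasperski and Zieli\'nski \cite{JKZ24} adapt the proof to the second level of
the hierarchy. Gr\"une and Wulf \cite{GW25} recall it and build a meta-theorem for
recoverable robustness on {\radj}. Gr\"une, Johannes, Orlin and Wulf \cite{GJOW26} treat
a related $k$-stage satisfiability problem by imposing extra rules on the players and
then enforcing these rules with gadgets.

Several ingredients of our proof have appeared before. The attack that encodes a given
assignment is the one from \cite{GLW22}. A counting condition that makes the defender
take all unattacked items of a certain set occurs in a knapsack reduction of Boggio
Tomasaz, Carvalho, Cordone and Hosteins \cite[Section~2.1]{BCCH24}, where further items
force one attack per pair. Gr\"une and Wulf \cite{GW23} use the fact that the Cook--Levin
reduction preserves solutions. Our observation is that the counting condition is enough
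on its own, because the unintended attacks are harmless.

\subsection{Contributions}

The idea is as follows. We add $n$ dummy variables to the $n$ universal variables, let
the attacker force $n$ of these $2n$ variables to zero, and demand that \emph{at most $n$
of them are zero in the end}. The defender can always meet this demand by setting the
unattacked variables to one. An attacker who spends the whole budget leaves no other
choice, and thus dictates the ones as well as the zeros. This gives the following.

\begin{itemize}
\item We prove \cite[Theorem~1]{GLW22} at full strength (Section~\ref{sec:radj}). The
proof has no replacement of literals, no escape variable, no detection gadget and no case
distinction. It cites only the two textbook facts that already underlie the completeness
of $\exists\forall\exists$-SAT.
\item The same argument proves the $k$-stage version, which is stated without a written
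proof as \cite[Theorem~2]{GLW22} (Section~\ref{sec:multi}).
\item For readers who want every clause written out, we add a variant of linear size
(Section~\ref{sec:explicit}). The other sections do not depend on it.
\end{itemize}

We do not revisit the reductions from {\radj} to the individual optimization problems,
which use only the statements of these theorems.

\section{Robust Adjustable SAT}
\label{sec:radj}

We identify assignments with binary vectors and write $N(y) := \{i : y_i = 0\}$ for the
set of zeros of a vector $y$. The problem from \cite{GLW22} is the following game.

\begin{quote}
Problem {\radj}\\
\textbf{Instance:} A CNF formula $\varphi$ whose variables are partitioned into sets
$X$, $Y$, $Z$, and an integer budget $\Gamma \geq 0$.\\
\textbf{Question:} The defender assigns $X$. The attacker picks an \emph{attack}
$S \subseteq Y$ with $|S| \leq \Gamma$. The defender then assigns $Y \cup Z$, giving the
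value $0$ to all of $S$. Can the defender ensure that $\varphi$ is satisfied?
\end{quote}

We use the quantifier definition of $\Sigma_3^p$ and the Cook--Levin theorem.

\begin{fact}[\cite{Sto76,Wra76}]
\label{fact:def}
A language $L$ is in $\Sigma_3^p$ if and only if there are a polynomial $p$ and a
polynomial-time predicate $V$ such that for every word $w$, with $n = p(|w|)$,
\[
w \in L \iff \exists a \in \bits^n\ \forall b \in \bits^n\ \exists c \in \bits^n :
V(w,a,b,c).
\]
\end{fact}

\begin{fact}[{\cite{Coo71}, see \cite[Section~6.1]{AB09}}]
\label{fact:cook}
Let $R$ be a polynomial-time predicate. Given a word $w$ and a number $m$, one can
construct in time polynomial in $|w|+m$ a CNF formula $\varphi(u,h)$ with exactly three
literals per clause such that for all $u \in \bits^m$,
\[
R(w,u) \iff \exists h : \varphi(u,h).
\]
\end{fact}

The helper variables $h$ hold the gate values of a circuit for $R(w,\cdot)$. As usual, a
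clause $C$ that is too short is replaced by $C \lor h'$ and $C \lor \overline{h'}$ with a
fresh helper variable $h'$. Applying Fact~\ref{fact:cook} to $V$ is the standard proof
that $\exists\forall\exists$-SAT is $\Sigma_3^p$-hard. We apply it to $V$ together with
a count of zeros, which is justified by the next lemma.

\begin{lemma}
\label{lem:count}
For every predicate $P$ on $\bits^n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P(b)$ holds for all $b \in \bits^n$.
\item[(ii)] For all $S \subseteq \{1,\dots,2n\}$ with $|S| \leq n$ there is
$y \in \bits^{2n}$ with $S \subseteq N(y)$ such that
\begin{equation}
|N(y)| \leq n \quad\text{and}\quad P(y_1,\dots,y_n). \label{eq:goal}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) holds, answer $S$ by the vector $y$ with $N(y) = S$. Now let (ii) hold and let
$b \in \bits^n$. The vector $y^* := (b_1,\dots,b_n,1-b_1,\dots,1-b_n)$ has exactly $n$
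zeros. An answer $y$ to $S := N(y^*)$ has these $n$ zeros and, by \eqref{eq:goal}, no
others. Hence $y = y^*$, and $P(b)$ holds.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{GLW22}}]
\label{thm:main}
{\radj} is $\Sigma_3^p$-complete. This remains true for instances with exactly three
literals per clause and $|X| = |Y| = |Z|$.
\end{theorem}

\begin{proof}
The game has three moves of polynomial length, and its rules and outcome can be checked
in polynomial time. So the problem lies in $\Sigma_3^p$.

For hardness, let $L \in \Sigma_3^p$, let $w$ be a word, and take $V$ and $n$ from
Fact~\ref{fact:def}. For $a,c \in \bits^n$ and $y \in \bits^{2n}$, the condition
\[
|N(y)| \leq n \quad\text{and}\quad V\bigl(w,a,(y_1,\dots,y_n),c\bigr)
\]
can be checked in polynomial time. Fact~\ref{fact:cook} turns it into a formula
$\varphi(a,y,c,h)$ with exactly three literals per clause. Let $X$, $Y$ and $Z$ consist
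of the variables of $a$, of $y$ and of $(c,h)$, respectively, and let $\Gamma := n$.

Fix $a$, and let $P(b)$ be the statement $\exists c : V(w,a,b,c)$. By construction,
$(a,y)$ extends to a satisfying assignment of $\varphi$ if and only if $y$ satisfies
\eqref{eq:goal}. Thus (ii) says that $a$ is a winning first move, while (i) says that
$\forall b\, \exists c : V(w,a,b,c)$. By Lemma~\ref{lem:count}, a winning first move
exists if and only if $w \in L$.

Finally, as in \cite{GLW22}, we obtain $|X| = |Y| = |Z|$ by adding variables that occur in
no clause. Neither assigning nor attacking them affects the outcome.
\end{proof}

\section{Multi-Stage Version}
\label{sec:multi}

Lemma~\ref{lem:count} replaces one universal quantifier and assumes nothing about what
follows it. It can therefore be applied repeatedly. Let $k \geq 1$.

\begin{quote}
Problem $k$-stage {\radj}\\
\textbf{Instance:} A CNF formula $\varphi$ whose variables are partitioned into sets
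$X_1,\dots,X_{2k-1}$, and an integer budget $\Gamma \geq 0$.\\
\textbf{Question:} The defender assigns $X_1$. Then, for $j = 1,\dots,k-1$, the attacker
picks $S_j \subseteq X_{2j}$ with $|S_j| \leq \Gamma$, and the defender assigns
$X_{2j} \cup X_{2j+1}$, giving the value $0$ to all of $S_j$. Can the defender ensure
that $\varphi$ is satisfied?
\end{quote}

\begin{theorem}[{\cite[Theorem~2]{GLW22}}]
\label{thm:multi}
The problem $k$-stage {\radj} is $\Sigma_{2k-1}^p$-complete for each fixed $k$, and
PSPACE-complete when $k$ belongs to the input. Both statements remain true for instances
with exactly three literals per clause and $|X_1| = \dots = |X_{2k-1}|$.
\end{theorem}

\begin{proof}
Containment holds because the game has $2k-1$ alternating moves of polynomial length. For
hardness, consider a sentence
\[
\exists a^1\, \forall b^1\, \exists a^2 \cdots \forall b^{k-1}\, \exists a^k :
\psi(a^1,b^1,a^2,\dots,b^{k-1},a^k)
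\]
with a Boolean formula $\psi$. Deciding its truth is $\Sigma_{2k-1}^p$-complete for fixed
$k$ \cite{Sto76,Wra76} and PSPACE-complete for unbounded $k$ \cite{SM73}. After adding
unused variables, all blocks have the same length $n$.

Apply Lemma~\ref{lem:count} to each quantifier $\forall b^j$ in turn, with the earlier
variables fixed and with $P$ the rest of the sentence. This replaces $\forall b^j$ by
$\forall S_j\, \exists y^j$, where $|S_j| \leq n$ and $S_j \subseteq N(y^j)$, and adds
the condition $|N(y^j)| \leq n$. The condition can be moved past all later quantifiers,
since it does not involve their variables and their ranges are nonempty. Writing
$\hat y^j$ for the first half of $y^j$, we obtain the equivalent sentence
\begin{multline*}
\exists a^1\, \forall S_1\, \exists y^1,a^2 \cdots \forall S_{k-1}\, \exists y^{k-1},a^k :\\
\bigwedge_{j=1}^{k-1} \bigl(|N(y^j)| \leq n\bigr) \land
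\psi(a^1,\hat y^1,a^2,\dots,\hat y^{k-1},a^k).
\end{multline*}
Apply Fact~\ref{fact:cook} to the second line, with $w$ the given sentence. Let
$X_{2j-1}$ consist of the variables of $a^j$ and $X_{2j}$ of those of $y^j$, add the
helper variables to $X_{2k-1}$, and let $\Gamma := n$. The displayed sentence now states
that the defender wins. Unused variables again make all sets equally large.
\end{proof}

\section{An Explicit Reduction}
\label{sec:explicit}

The proof of Lemma~\ref{lem:count} uses two properties of the condition $|N(y)| \leq n$.
It can be met after every attack, and for every vector in $\bits^n$ some attack forces the
first half of $y$ to equal that vector. We now give $2n+1$ clauses with the same two
properties. They yield a reduction of linear size from $\exists\forall\exists$-SAT.

Let $\exists a\, \forall b\, \exists c : \psi(a,b,c)$ be given, with $\psi$ in CNF and
$b = (b_1,\dots,b_n)$. With new variables $d_1,\dots,d_n$ and $t$, let
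\[
\varphi := \psi \land (t \lor b_1 \lor \dots \lor b_n) \land
\bigwedge_{i=1}^n \bigl( (d_i \lor b_i \lor \overline{t}) \land
(d_i \lor \overline{b_i} \lor t) \bigr).
\]
The new clauses say that $(b,t)$ is not the zero vector, and that $d_i = 0$ implies
$b_i = t$. Let $X$, $Y$ and $Z$ consist of the variables of $a$, of $(b,d)$ and of $(c,t)$,
respectively, and let $\Gamma := n$.

\medskip
\textbf{Claim:} An assignment $a$ is a winning first move if and only if
$\forall b\, \exists c : \psi(a,b,c)$.

\emph{Proof of the claim.} Suppose that $\forall b\, \exists c : \psi(a,b,c)$. The
defender will set $d_i := b_i + t \pmod 2$. An attack then imposes at most $n$ homogeneous
linear equations over $\mathbb{F}_2$ on the $n+1$ unknowns $(b,t)$, so there is a nonzero
solution. It satisfies the new clauses, and a suitable $c$ satisfies $\psi$.

Conversely, let $a$ be winning and let $\beta \in \bits^n$. Attack $b_i$ if $\beta_i = 0$
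and $d_i$ if $\beta_i = 1$. A winning answer has $b = t\beta$. As $(b,t)$ is nonzero, we
get $t = 1$ and $b = \beta$. Hence $\psi(a,\beta,c)$ holds for some $c$. \qed

\medskip
The restrictions in Theorem~\ref{thm:main} follow from the usual conversion to clauses of
length three \cite{GJ79}, with the helper variables placed in $Z$, and from padding as
before.

\section{Conclusions}

A budgeted attacker is as strong as a universal quantifier once the defender is held to
the same budget and dummy variables absorb what is left of it. The completeness of {\radj}
and of its multi-stage version therefore follows in the same way as that of quantified
satisfiability, with Lemma~\ref{lem:count} as the only additional idea.

The lemma places no assumption on the predicate $P$. It would be interesting to see whether
it can also replace the gadgets in related games, such as those studied in
\cite{BCCH24,GJOW26}.

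\end{document}
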